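\documentclass{llncs}
\usepackage{amsmath,amssymb,tikz}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\entry}{\mathrm{entry}}
\newcommand{\val}{\mathrm{val}}

\title{Subgame Perfection in Incentive Stackelberg Mean-payoff Games
Can Require a Linear Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In an incentive Stackelberg mean-payoff game, a leader assigns pure strategies
to $k$ followers and may pay them for complying. She can make her threats
credible by promising payments that fall due only after a deviation. We study
how large such promises must be when rewards lie in $[0,1]$. Our main result is
a family of games, of size exponential in $k$, in which \emph{every} subgame
perfect profile has a subgame where the leader pays more than
$\lfloor k/6\rfloor-\varepsilon$ per step on average. This is optimal up to a
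factor of about two: $k/3+\varepsilon$ per step suffices in every game. The
upper bound follows from one that does not depend on $k$. If the followers can
earn at most $W$ together, then $W/2+\varepsilon$ per step suffices, with at
most $\varepsilon$ paid as long as nobody deviates, whereas $W/5-\varepsilon$
does not always suffice. Finally, if the leader wants to keep her optimal
payoff, the worst-case budget is exactly $k-1$ for all $k\ge2$.
\end{abstract}

\section{Introduction}

In a multi-player mean-payoff game, the owners of the vertices of a finite graph
steer a token forever, and each of them cares about the long-run average of his
own edge rewards. These games have Nash equilibria in which a deviator is
deterred by the threat that everybody else will turn against him~\cite{BDS}.
Such a threat need not be credible, and subgame perfect equilibria in pure
strategies may fail to exist~\cite{SV,BRB}.

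Gupta, Deepak, Padarthi, Schewe and Trivedi~\cite{GDPST} add a \emph{leader},
who assigns strategies to the other players, her \emph{followers}, and may pay
them incentives. They show that she has an optimal stable profile, called an
\emph{incentive equilibrium}, and that she can make it subgame perfect for the
followers without loss. After a deviation, she simply pays the remaining
followers to punish the deviator. These payments are never made on the
equilibrium play, so they do not enter her payoff.

Still, she must be able to make them. In this paper, we ask how far they can be
reduced. The \emph{budget} of a profile is the most that the leader pays per
step, in the long run, in any subgame. Throughout, there are $k$ followers,
strategies are pure, and rewards lie in $[0,1]$. Two examples show why a budget
is needed.

\begin{example}\label{ex:two}
The following game is a version of the standard game without a subgame perfect
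equilibrium~\cite{SV,BRB}. There are two followers, a guard and a volunteer. The
guard owns the initial vertex $a$, from which he moves to $b$ or to a sink $c$.
The volunteer owns $b$, from which he moves to $a$ or to a sink $d$. The rewards
of guard and volunteer are $(0,1)$ on the cycle between $a$ and $b$,
$(\frac12,0)$ in $c$, and $(1,\frac12)$ in $d$. The leader can repair this game.
She tells the guard always to move to $c$ and the volunteer always to move to
$a$. If $b$ has been visited, she pays the volunteer $\frac12$ per step in $c$.
This profile is subgame perfect. It costs nothing on the equilibrium play, and
its budget is $\frac12$.\qed
\end{example}

\begin{example}\label{ex:chain}
Let $k\ge2$. Follower $1$ owns the initial vertex and moves to a sink $g$ or to
$v_2$. For $2\le j\le k$, follower $j$ owns $v_j$ and moves to a sink $e$ or to
$v_{j+1}$, where $v_{k+1}$ is a sink. The leader has reward $1$ in $g$, all
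followers have reward $1$ in $e$, and all other rewards are $0$. The leader
obtains $g$ for free by threatening follower $1$ with $v_{k+1}$. To make this
threat credible, she has to promise $1$ to each of the other $k-1$
followers.\qed
\end{example}

In the second example, only the leader's preferred outcome needs a large budget,
since $e$ is subgame perfect without any payments. The harder question is
whether a large budget can be needed for \emph{any} subgame perfect profile to
exist. One might expect the answer to be no. A single follower can be induced to
make any move by paying him at most $1$, and only one deviator has to be
punished at a time. We show that the answer is yes.

\medskip\noindent\emph{\textbf{Related Work.}}
The perfectly-incentivised profiles of~\cite{GDPST} top up the reward of a
punishing follower to $r_{\max}+1$. Their definition does so on his own moves
only, which costs at most $2$ per step. Their stability proof uses that his
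overall payoff is $r_{\max}+1$, which calls for a top-up in every step and costs
up to $2(k-1)$. Our lower bounds show that the difference matters, as no scheme
with a constant budget works. Theorem~\ref{thm:opt} confirms the conclusion
of~\cite{GDPST} that subgame perfection does not lower the leader's payoff.

Without payments, subgame perfect plays were characterised by Flesch and
Predtetchinski~\cite{FP} and, for mean-payoff games, by the negotiation function
of Brice, Raskin and van den Bogaard~\cite{BRB}, who also settled the
complexity~\cite{BRB2}. Subgame perfect equilibria exist for Borel win-lose
objectives~\cite{Ummels}. In mean-payoff games, they exist if players may only
deviate finitely often~\cite{BLPR}; see~\cite{Brice} for a recent proof. Our
upper bound takes the notions of requirement and threat from~\cite{BRB}. The
plan of raising requirements in small steps, while keeping an outcome available
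from every vertex, comes from~\cite{BLPR}. Our lower bound starts from the
preferences in Example~\ref{ex:two}, which go back to Solan and
Vieille~\cite{SV}.

Promises that need not be paid out are central to the work of Monderer and
Tennenholtz~\cite{MT}. The least subsidy that restores the existence of a
solution is known in coalitional games as the cost of stability~\cite{CoS}.
Budgeted subsidies in mean-payoff games have been studied for Nash
equilibria~\cite{GNPW,NP}. For finite game trees, there are lower bounds on the
deposits that enforce a given behaviour~\cite{Sch} and analyses of bribing a
chain of players~\cite{MBEJ}, as in Example~\ref{ex:chain}. We know of no
earlier lower bound that grows with the number of players and applies to all
subgame perfect profiles of a mean-payoff game.

\medskip\noindent\emph{\textbf{Contributions.}}
We construct games in which every subgame perfect profile has a budget above
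$\lfloor k/6\rfloor-\varepsilon$ and, in some subgame, pays at least
$\lfloor k/6\rfloor$ followers (Theorem~\ref{thm:lower}). These games have
exponentially many vertices. In the other direction, we show that half of the
followers' maximal joint payoff, plus $\varepsilon$, is always a sufficient
budget (Theorem~\ref{thm:upper}). It follows that $k/3+\varepsilon$ is
sufficient, too (Corollary~\ref{cor:third}). Last, we show that
Example~\ref{ex:chain} is a worst case for a leader who insists on her optimal
payoff (Theorem~\ref{thm:opt}).

\medskip\noindent\emph{\textbf{Organisation.}}
Section~\ref{sec:def} defines budgets. Section~\ref{sec:lower} contains the
lower bound and Section~\ref{sec:upper} the upper bounds.
Section~\ref{sec:dis} lists what remains open.

\section{Incentives and budgets}\label{sec:def}

We use the model of~\cite{GDPST}, with normalised rewards.

\begin{definition}[Game]
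A game $\G$ has players $P=\{0\}\cup F$, where $0$ is the leader and $F$ is a
set of $k$ followers. It consists of a finite directed graph $(V,E)$ without
dead ends, an initial vertex $v_0$, a partition $(V_p)_{p\in P}$ of $V$, and
reward functions $r_p\colon E\to\mathbb Q\cap[0,1]$ for $p\in P$.
\end{definition}

A \emph{play} is an infinite path, which may start at any vertex. A
\emph{history} is a finite path from $v_0$. A \emph{sink} is a vertex whose only
outgoing edge is a loop. The \emph{raw payoff} of $p$ on $\pi=w_0w_1\cdots$ is
\[
r_p(\pi)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^{n}r_p(w_{i-1},w_i).
\]
It is independent of finite prefixes. The \emph{welfare} $W$ of $\G$ is the
supremum of $\sum_{p\in F}r_p(\pi)$ over all plays.

A \emph{profile} $(\sigma,\iota)$ assigns to every history $h$ a successor
$\sigma(h)$ of its last vertex and a payment $\iota_p(h)\ge0$ to every follower
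$p$. For a play $\pi=w_0w_1\cdots$ from $v_0$, put
\[
\iota_p(\pi)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^{n}\iota_p(w_0\cdots w_i).
\]
The \emph{overall payoff} is $\rho_p(\pi)=r_p(\pi)+\iota_p(\pi)$ for a follower
and $\rho_0(\pi)=r_0(\pi)-\sum_{p\in F}\iota_p(\pi)$ for the leader. We write
$\pi_h$ for the play that starts with $h$ and then follows $\sigma$.

\begin{definition}[Stability]
A profile is \emph{stable at} $h$ if $\rho_p(\pi)\le\rho_p(\pi_h)$ for every
follower $p$ and every play $\pi$ that starts with $h$ and on which all players
other than $p$ follow $\sigma$ after $h$. It is an \emph{incentive equilibrium}
if it maximises $\rho_0(\pi_{v_0})$ among the profiles that are stable at $v_0$.
It is \emph{subgame perfect} if it is stable at every history.
\end{definition}

\begin{definition}[Budget]
The \emph{budget} of a profile is $\sup_h\sum_{p\in F}\iota_p(\pi_h)$. The
profile \emph{pays at most $b$ per step} if $\sum_{p\in F}\iota_p(h)\le b$ for
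every history $h$.
\end{definition}

A profile that pays at most $b$ per step has budget at most $b$. We prove lower
bounds for the budget and upper bounds for the payment per step, so all results
hold for both measures.

\section{Non-existence for small budgets}\label{sec:lower}

This section proves the main result.

\begin{theorem}\label{thm:lower}
For all integers $m\ge1$ and $N\ge3$, there is a game $\G_{m,N}$ with $6m$
followers and welfare $5m$ in which every subgame perfect profile has a history
$h$ with
\[
\sum_{p\in F}\min\{1,\iota_p(\pi_h)\}>m-\frac{2m}{N}.
\]
In particular, its budget exceeds $m-2m/N$. If $N\ge2m$, then at least $m$
followers have a positive incentive on $\pi_h$.
\end{theorem}

For other values of $k\ge6$, we add followers who own no vertices and have
reward $0$. A large $N$ then gives the bounds $\lfloor k/6\rfloor-\varepsilon$
and $W/5-\varepsilon$.

\subsection{The game}

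We replace the two followers of Example~\ref{ex:two} by a set $A$ of $4m$
\emph{guards} and a set $T$ of $2m$ \emph{volunteers}. Each of the three
outcomes has to be expensive, although every single move is cheap to buy. We
arrange that cycling forever harms many guards, that reaching $c$ needs the
consent of many followers, and that reaching $d$ needs many sacrifices by
volunteers.

A \emph{stage} is a vector $x\in\{0,\frac1N,\dots,1\}^T$ whose sum $|x|$ is at
least $m$. It is \emph{final} if $|x|=m$. If $x$ is not final and $x_i>0$, then
$x^{-i}$ is the stage obtained by lowering $x_i$ by $\frac1N$. A \emph{roster}
is a sequence $Q$ of $2m$ distinct guards. For a guard $a\notin Q$, the roster
$Q\cdot a$ is obtained by deleting the first element of $Q$ and appending $a$.

The game has a sink $c$ and a sink $d_x$ for every final stage $x$. The leader
owns the sinks. For every non-final stage $x$ and every roster $Q$, there is a
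\emph{row} $(x,Q)$. It lists one vertex for each volunteer $i$ with $x_i>0$,
followed by one vertex for each of the $2m$ guards outside $Q$. Every vertex is
owned by the follower it stands for. Let $\entry(x,Q)$ be the first vertex of
the row, and let $\entry(x,Q)=d_x$ if $x$ is final. Each vertex of the row has
two outgoing edges (Figure~\ref{fig:row}).
\begin{itemize}
\item Its owner may \emph{pass} to the next vertex of the row. The last guard
passes to $c$.
\item A volunteer $i$ may instead \emph{concede}, moving to $\entry(x^{-i},Q)$.
A guard $a$ may instead \emph{jump}, moving to $\entry(x,Q\cdot a)$.
\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,
  vol/.style={circle,draw,minimum size=18pt,inner sep=0pt},
  gd/.style={rectangle,draw,minimum size=17pt,inner sep=0pt}]
\node[vol] (i) at (0,0) {$i$};
\node (x) at (1.3,0) {$\cdots$};
\node[vol] (j) at (2.6,0) {$j$};
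\node[gd] (a) at (5.2,0) {$a$};
\node (y) at (6.5,0) {$\cdots$};
\node[gd] (b) at (7.8,0) {$a'$};
\node (c) at (9.2,0) {$c$};
\node (i2) at (0,-1.2) {\small$\entry(x^{-i},Q)$};
\node (j2) at (2.6,-1.2) {\small$\entry(x^{-j},Q)$};
\node (a2) at (5.2,-1.2) {\small$\entry(x,Q\cdot a)$};
\node (b2) at (7.8,-1.2) {\small$\entry(x,Q\cdot a')$};
\path (i) edge (x) (x) edge (j) (j) edge (a) (a) edge (y) (y) edge (b)
      (b) edge (c) (i) edge (i2) (j) edge (j2) (a) edge (a2) (b) edge (b2);
\end{tikzpicture}
\caption{The row $(x,Q)$. Volunteers own the circles and guards own the squares.}
\label{fig:row}
\end{figure}

The initial vertex is $\entry((1,\dots,1),Q_0)$ for some roster $Q_0$. The
leader has reward $1$ on every edge. The followers' rewards depend on where the
edge starts:
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
 & volunteer $i$ & guard $a$\\ \hline
row $(x,Q)$ & $x_i$ & $0$ if $a\in Q$, and $1/2$ otherwise\\
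sink $c$ & $0$ & $1/2$\\
sink $d_x$ & $x_i$ & $1$
\end{tabular}
\end{center}
They add up to at most $3m$ in a row, to $2m$ in $c$, and to $5m$ in $d_x$.
Hence the welfare is $5m$.

\subsection{Every profile is expensive}

Put $b=m-2m/N$. Assume for contradiction that $(\sigma,\iota)$ is subgame
perfect and that $\sum_{p\in F}\min\{1,\iota_p(\pi_h)\}\le b$ for all $h$. We use
this assumption in the following form. If $S\subseteq F$, and if $z_p\le1$ and
$\rho_p(\pi_h)\ge z_p$ for all $p\in S$, then
\begin{equation}\label{eq:bill}
\sum_{p\in S}\bigl(z_p-r_p(\pi_h)\bigr)\le b .
\end{equation}
Theorem~\ref{thm:lower} follows from the next two lemmas.

\begin{lemma}\label{lem:sink}
For every history $h$, the play $\pi_h$ reaches a sink.
\end{lemma}

\begin{proof}
A play has only finitely many concessions. If it reaches no sink, it therefore
has infinitely many jumps. On such a play, a guard who stops jumping eventually
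leaves the roster for good, and his raw payoff is $\frac12$. In a sink he gets
at least $\frac12$. Every guard $a$ thus secures $\frac12$ by never jumping after
$h$, and stability gives $\rho_a(\pi_h)\ge\frac12$.

Suppose that $\pi_h$ reaches no sink. The guards' rewards add up to $m$ on each
of its edges, so their raw payoffs add up to at most $m$. Then
\eqref{eq:bill}, with $S=A$ and $z_a=\frac12$, gives $2m-m\le b$, which is
false.\qed
\end{proof}

\begin{lemma}\label{lem:stage}
If $h$ ends in $\entry(x,Q)$, then
\begin{enumerate}
\item[(i)] $\pi_h$ reaches a sink other than $c$, and
\item[(ii)] $\rho_i(\pi_h)\ge x_i$ for every volunteer $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|x|$, for all $Q$ and $h$ at once. Both statements are
clear for final stages. Let $x$ be non-final.

(i) If somebody concedes on $\pi_h$ after $h$, the induction hypothesis applies.
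Otherwise $\pi_h$ reaches $c$ by Lemma~\ref{lem:sink}, and all volunteers in the
row $(x,Q)$ pass. Each of them could concede instead, and would then get at
least $x_i-\frac1N$ by the induction hypothesis. His raw payoff in $c$ is $0$.
So \eqref{eq:bill} gives $|x|-2m/N\le b$, which contradicts $|x|>m$.

(ii) We first observe the following.
\begin{quote}
$(*)$ If $h'$ ends in the first guard vertex of a row of stage $x$, then
$\pi_{h'}$ leaves this row by a jump.
\end{quote}
Otherwise all $2m$ guards of the row pass, and each has raw payoff $\frac12$.
Each of them could jump to an entry of stage $x$ instead, and would then get at
least $1$ by (i). So \eqref{eq:bill} gives $m\le b$, which is false.

Now let volunteer $i$ deviate after $h$ as follows. He always passes in stage
$x$, and he follows $\sigma$ once the stage has changed. Let $\pi$ be the
resulting play. The guards follow $\sigma$, so by $(*)$ the play $\pi$ does not
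move to $c$ from a row of stage $x$. Two cases remain. If $\pi$ stays in the rows
of stage $x$ forever, then $r_i(\pi)=x_i$. Otherwise, a volunteer $j\ne i$
concedes, and $\pi=\pi_{h'}$ for a history $h'$ that ends in an entry of stage
$x^{-j}$. The induction hypothesis gives $\rho_i(\pi)\ge x^{-j}_i=x_i$. In both
cases, stability at $h$ yields $\rho_i(\pi_h)\ge\rho_i(\pi)\ge x_i$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:stage} to $h=v_0$. All $2m$ volunteers have overall payoff
at least $1$. The play reaches a sink $d_x$, so their raw payoffs add up to
$|x|=m$. Now \eqref{eq:bill} gives $m\le b$, a contradiction.\qed
\end{proof}

The proof uses only the players' choices and their raw payoffs. For even $N$,
we can therefore replace every edge by a path of $N$ edges with rewards $0$ and
$1$ and the same averages. Hence the lower bound also holds for rewards in
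$\{0,1\}$, the class handled by the tool of~\cite{GDPST}.

\section{Existence and construction}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is optimal up to a small constant
factor, both in terms of the welfare and in terms of $k$.

\begin{theorem}\label{thm:upper}
For every game with welfare $W$ and every $\varepsilon>0$, there is a subgame
perfect profile that pays at most $W/2+\varepsilon$ per step, and at most
$\varepsilon$ per step along $\pi_{v_0}$. Moreover, $\rho_p(\pi_h)\le1$ for all
followers $p$ and histories $h$.
\end{theorem}

For instance, if every edge rewards at most one follower, as in the token ring
of~\cite{GDPST}, then $\frac12+\varepsilon$ suffices for any number of
followers.

We label every vertex with a payoff that its owner can insist on when the budget
is limited, and we raise these labels one unit at a time. The main step,
Lemma~\ref{lem:free}, shows that every vertex keeps a play that meets all labels
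without payments. We then turn the final labels into a profile.

\subsection{Requirements and threats}

Fix a positive integer $M$. Put $u_p(\pi)=\lceil M r_p(\pi)\rceil$ for $p\in F$,
and $u_0(\pi)=0$. These functions are Borel and prefix-independent, take values
in $\{0,\dots,M\}$, and satisfy $\sum_p u_p(\pi)\le MW+k$. From now on, the
leader is treated like any other player. Let
\[
B=\frac{MW+k+1}{2}+1 .
\]

A \emph{requirement} is a function $\lambda\colon V\to\mathbb N$. Let
$y^\lambda_p(\pi)$ be the maximum of $u_p(\pi)$ and the values $\lambda(v)$ of
the vertices $v\in V_p$ on $\pi$. Put
\[
\cost_\lambda(\pi)=\sum_{p\in P}\bigl(y^\lambda_p(\pi)-u_p(\pi)\bigr).
\]
A play is \emph{$\lambda$-free} if this cost is $0$, and
\emph{$\lambda$-affordable} if it is at most $B$.

The \emph{opponents} of $p$ are all other players. Let $\tau$ be a joint
strategy of theirs from a vertex $v$. A path from $v$ is \emph{compatible} with
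$\tau$ if all moves of the opponents on it follow $\tau$. A \emph{continuation}
of a compatible finite path is a play from its last vertex that extends it to a
compatible play.

\begin{definition}[Threat]
A \emph{$(\lambda,p,\ell)$-threat from $v$} is a strategy of the opponents of
$p$ from $v$ such that every compatible play has $u_p<\ell$, and every
compatible finite path has a $\lambda$-affordable continuation.
\end{definition}

A threat remains one if $\lambda$ is lowered or $\ell$ is increased. The
residual strategy of a threat after a compatible finite path is a threat from
the last vertex of that path.

Call $v\in V_p$ \emph{open for $\lambda$} if there is no
$(\lambda,p,\lambda(v)+1)$-threat from $v$. Start with $\lambda_0=0$. As long as
some vertex is open for $\lambda_{s-1}$, perform \emph{step $s$} as follows.
Choose an open vertex with the least value. Let $p_s$ be its owner and
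$\ell_s-1$ its value. Obtain $\lambda_s$ by raising to $\ell_s$ all open vertices
of $p_s$ that have value $\ell_s-1$. We call a
$(\lambda_{s-1},p_s,\ell_s)$-threat an \emph{$s$-threat}. The construction has
three immediate properties.
\begin{enumerate}
\item[(R1)] There is no $s$-threat from a vertex that is raised in step $s$.
\item[(R2)] There is an $s$-threat from every vertex $v$ of $p_s$ with
$\lambda_s(v)<\ell_s$.
\item[(R3)] Each step increases the cost of a play by at most $1$.
\end{enumerate}

\begin{lemma}\label{lem:attach}
Let $\chi$ be a $\lambda_{s-1}$-affordable play from $v$ with
$y^{\lambda_s}_{p_s}(\chi)<\ell_s$. Then there is an $s$-threat from $v$ with
which $\chi$ is compatible.
\end{lemma}

\begin{proof}
The opponents follow $\chi$. If $p_s$ leaves $\chi$ at a vertex $w$, then
$\lambda_s(w)<\ell_s$, and they continue with an $s$-threat from $w$, which
exists by (R2). The suffixes of $\chi$ are affordable continuations of its
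prefixes.\qed
\end{proof}

\subsection{Free plays survive}

\begin{lemma}\label{lem:free}
For every $t$ for which $\lambda_t$ is defined, there is a $\lambda_t$-free play
from every vertex.
\end{lemma}

The proof takes up this subsection. It is by induction on $t$, and the case
$t=0$ is trivial. Let $t\ge1$, and write $\lambda=\lambda_t$ and $y=y^\lambda$.
All steps $s$ below satisfy $s\le t$.

\paragraph{An auxiliary game.}
Call a play \emph{cheap} if its $\lambda$-cost is at most $1$. By the induction
hypothesis and (R3), there is a cheap play from every vertex $w$. Let $\mu_p(w)$
be the least value of $y_p$ on these plays. Then
\begin{equation}\label{eq:mu}
\sum_{p\in P}\mu_p(w)\le MW+k+1,
\qquad\text{and}\qquad \lambda(w)\le\mu_p(w)\ \text{ if } w\in V_p .
\end{equation}

Suppose that some vertex has no $\lambda$-free play. Among these vertices,
choose $v^*$ with maximal $\sum_p\mu_p(v^*)$. Put $\mu^*_p=\mu_p(v^*)$ and
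\[
U=\{w\in V : \mu_p(w)\le\mu^*_p\text{ for all }p\in P\}.
\]
Let $\G^*$ be obtained from $\G$ by turning all vertices outside $U$ into sinks.
For a play $\pi$ of $\G^*$, put $f_p(\pi)=u_p(\pi)$ if $\pi$ stays in $U$, and
$f_p(\pi)=\mu_p(x)$ if $\pi$ reaches $x\notin U$. We will find a play $\pi^*$ of
$\G^*$ from $v^*$ such that
\begin{equation}\label{eq:goal}
f_p(\pi^*)\ge\lambda(w)\qquad
\text{for all $p$ and all $w\in U\cap V_p$ on $\pi^*$.}
\end{equation}

This gives the desired contradiction. If $\pi^*$ stays in $U$, it is
$\lambda$-free. Otherwise $\pi^*=hx^\omega$, with $h$ inside $U$ and $x\notin U$.
For every cheap play $\chi$ from $x$, we have
$y_p(\chi)\ge\mu_p(x)=f_p(\pi^*)$. By \eqref{eq:goal}, the plays $h\chi$ and
$\chi$ then have the same vector $y$ and the same cost. Hence
$\mu^*_p\le\mu_p(x)$ for all $p$, and one of these inequalities is strict because
$x\notin U$. By the choice of $v^*$, there is a $\lambda$-free play $\chi$ from
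$x$. But then $h\chi$ is a $\lambda$-free play from $v^*$.

\paragraph{Good plays.}
Say that $p$ \emph{loses} a play of $\G^*$ if $f_p\le\mu^*_p/2$ on it. Call
$w\in U\cap V_p$ \emph{marked} if $\lambda(w)>\mu^*_p/2$. Its \emph{rank} is the
first $s$ with $\lambda_s(w)>\mu^*_p/2$. For this $s$, we have $p_s=p$ and
$\ell_s=\lfloor\mu^*_p/2\rfloor+1$, so $p$ loses exactly when $f_p<\ell_s$. A play
of $\G^*$ \emph{violates} a marked vertex if it visits this vertex and the owner
loses. It is \emph{$s$-good} if it violates no vertex of rank less than $s$, and
\emph{good} if it violates no vertex at all.

For each player $p$ and each $x\notin U$, fix a cheap play $\chi_{p,x}$ from $x$
with $y_p(\chi_{p,x})=\mu_p(x)$. The \emph{$p$-lift} of a play of $\G^*$ is the
play of $\G$ obtained by replacing a final part $x^\omega$ with $x\notin U$, if
there is one, by $\chi_{p,x}$.

\begin{lemma}\label{lem:lift}
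Every lift of an $s$-good play $\pi$ is $\lambda_{s-1}$-affordable.
\end{lemma}

\begin{proof}
Let $w\in U\cap V_q$ lie on $\pi$. We claim that
$\lambda_{s-1}(w)\le f_q(\pi)+\mu^*_q/2$. This is clear if
$\lambda_{s-1}(w)\le\mu^*_q/2$. Otherwise $w$ is marked with rank less than $s$,
so $f_q(\pi)>\mu^*_q/2$. The claim follows, because
$\lambda_{s-1}(w)\le\mu_q(w)\le\mu^*_q$ by \eqref{eq:mu}.

If $\pi$ stays in $U$, its $\lambda_{s-1}$-cost is therefore at most
$\sum_q\mu^*_q/2$. If it reaches $x\notin U$, then
$f_q(\pi)\le y_q(\chi_{p,x})$ for all $q$. So its $p$-lift has
$y^{\lambda_{s-1}}_q\le y_q(\chi_{p,x})+\mu^*_q/2$, and its cost is at most
$1+\sum_q\mu^*_q/2$. Both bounds are at most $B$ by \eqref{eq:mu}.\qed
\end{proof}

Call an edge $(w,w')$ of $\G^*$ \emph{unsafe} if $w$ is marked and its owner
loses some good play from $w'$. Let $\HH$ be $\G^*$ without the unsafe edges.

\begin{lemma}\label{lem:safe}
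\begin{enumerate}
\item[(i)] Let $p=p_s$ and $\ell_s>\mu^*_p/2$. If $p$ loses a good play $\pi$ from
$w'$, then there is an $s$-threat from $w'$ with which the $p$-lift of $\pi$ is
compatible.
\item[(ii)] $\HH$ has no dead ends.
\item[(iii)] A play of $\HH$ with a good suffix is good.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The play $\pi$ visits no marked vertex of $p$, so its $p$-lift has
$y^{\lambda_s}_p\le y_p\le\mu^*_p/2<\ell_s$. Apply Lemmas~\ref{lem:lift}
and~\ref{lem:attach}.

(ii) Suppose that all edges from a marked vertex $w$ of rank $s$ are unsafe. By
(i), there are $s$-threats from all successors of $w$. Combine them into a
strategy from $w$. If $\pi$ is one of the good plays used, then $w\pi$ violates
only $w$ and is therefore $s$-good. Its $p_s$-lift is an affordable continuation
of the path $w$. So the combined strategy is an $s$-threat from $w$, contrary to
(R1).

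(iii) Let $(w,w')$ be an edge of $\HH$ and $\pi$ a good play from $w'$. If $w$ is
marked, its owner does not lose $\pi$. Hence $w\pi$ is good, and the statement
follows by induction on the length of the prefix.\qed
\end{proof}

By (iii), a play of $\HH$ that is not good violates a vertex that it visits
infinitely often. Let $s$ be the least rank of such a vertex. We then say that
$p_s$ is \emph{blamed}. Blame is prefix-independent, a blamed player loses, and a
play of $\HH$ is good exactly when nobody is blamed.

\paragraph{Every player can avoid the blame.}
We first transfer (R1) to $\HH$.

\begin{lemma}\label{lem:transfer}
Let step $s$ raise $w\in U$, and let $p=p_s$. The opponents of $p$ have no
strategy in $\HH$ from $w$ with all of the following properties.
\begin{enumerate}
\item[(a)] Every compatible play has $f_p<\ell_s$.
\item[(b)] If $\ell_s\le\mu^*_p/2$, then no compatible play visits a marked vertex
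of $p$.
\item[(c)] Every compatible finite path has an $s$-good continuation in $\HH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that they have one. Let them use it in $\G$ until the play leaves $U$
along an edge of $\HH$, or $p$ takes an unsafe edge.

In the first case, let $x$ be the vertex reached. By (a), we have
$y_p(\chi_{p,x})=\mu_p(x)<\ell_s$. They switch to an $s$-threat from $x$ with
which $\chi_{p,x}$ is compatible, given by Lemma~\ref{lem:attach}. In the second
case, (b) implies $\ell_s>\mu^*_p/2$. They switch to an $s$-threat given by
Lemma~\ref{lem:safe}(i).

Every compatible play has $u_p<\ell_s$. This follows from (a) if there is no
switch, and from the threat otherwise. A finite path before the switch has an
affordable continuation, namely the $p$-lift of the play in (c), by
Lemma~\ref{lem:lift}. From the switch onwards, the threat provides one. We have
built an $s$-threat from $w$, contrary to (R1).\qed
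\end{proof}

The next proof uses Martin's theorem~\cite{Martin}: in a two-player game of
perfect information with a Borel winning set, one of the players has a winning
strategy.

\begin{lemma}\label{lem:blame}
Let $w\in U\cap V_p$ and $\ell=\lambda(w)\ge1$. Then $p$ has a strategy in $\HH$
from $w$ under which every play has one of the following properties.
\begin{enumerate}
\item It visits a vertex $w'\in U\cap V_p$ with $\lambda(w')>\ell$.
\item A player other than $p$ is blamed.
\item It is good and has $f_p\ge\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not. By determinacy, the opponents have a strategy $\tau$ under which
every play avoids the vertices in property~1, and either $p$ is blamed or the
play is good with $f_p<\ell$. If $\ell\le\mu^*_p/2$, these plays avoid the marked
vertices of $p$, so $p$ is never blamed. If $\ell>\mu^*_p/2$, a play for which $p$
is blamed has $f_p\le\mu^*_p/2<\ell$. Thus $\tau$ satisfies (a) and (b) of
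Lemma~\ref{lem:transfer} for the step that raised $w$ to $\ell$, and (c) must
fail. In particular, some compatible finite path $h$ has no good continuation.
So $p$ is blamed for every compatible play that extends $h$.

Let $Z(h)$ be the set of vertices on continuations of $h$. It can only shrink
when $h$ is extended compatibly. After extending $h$, we may assume that
$Z(h')=Z(h)=:Z$ for all compatible extensions $h'$ of $h$. Every such $h'$ can be
extended to any vertex of $Z$. Doing so repeatedly, we obtain a continuation
$\pi'$ of $h'$ that visits exactly the vertices of $Z$, each of them infinitely
often.

Player $p$ is blamed for $\pi'$, so $Z$ contains marked vertices of $p$, and
$\pi'$ violates all of them. Let $w''$ be one of least rank $s$. It does not
depend on $h'$. The play $\pi'$ violates no vertex of rank less than $s$, since
otherwise another player would be blamed. So $\pi'$ is $s$-good.

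Now extend $h$ compatibly to $w''$ and consider the residual strategy of $\tau$.
We check Lemma~\ref{lem:transfer} for step $s$, which raised $w''$. Property (a)
holds because $p$ loses every compatible play. Property (b) holds because
$\ell_s>\mu^*_p/2$. Property (c) was just shown. This is a contradiction.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:free}]
It remains to construct $\pi^*$. We play in $\HH$ from $v^*$. Initially, all
players move arbitrarily. Whenever the play reaches a vertex $w\in U\cap V_p$
whose value $\lambda(w)$ is positive and larger than that of all earlier vertices
of $p$, player $p$ switches to his strategy from Lemma~\ref{lem:blame} for $w$.
Let $\pi^*$ be the resulting play. Every player switches finitely often.

A player who never switches has only vertices of value $0$ in $U$ on $\pi^*$. He
is not blamed, and he satisfies \eqref{eq:goal}. For any other player, the suffix
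from his last switch does not have property~1. It thus has property~2 or~3, and
he is not blamed either. As nobody is blamed, each of these suffixes has
property~3. This is \eqref{eq:goal}.\qed
\end{proof}

\subsection{Construction of subgame perfect profiles}

\begin{proof}[of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:free}, no $\lambda_t$ exceeds $M$. The process therefore stops
at a requirement $\lambda$ without open vertices. Write $y=y^\lambda$. For every
$v\in V_p$, fix a $(\lambda,p,\lambda(v)+1)$-threat $\tau_v$ from $v$.

The profile tells the players to follow a current \emph{plan}, which is a
$\lambda$-affordable play. The first plan is a $\lambda$-free play from $v_0$.
Suppose that a player $p$ leaves the plan at $v\in V_p$. If the previous deviation
was also made by $p$, at a vertex of the same value as $v$, then the active
threat is kept. Otherwise $\tau_v$ becomes the active threat, started at this
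visit to $v$. In both cases, the path played since the start of the active
threat, including the deviating move, is compatible with that threat. The new
plan is an affordable continuation of this path.

Let the current plan $\chi$ have been adopted at time $n$, where $n=0$ for the
first plan. While $\chi$ is in force, nothing is paid up to time $n^2$. After
that, every follower $q$ receives $y_q(\chi)/M-r_q(\chi)\ge0$ per step. If $\chi$
is followed forever, his overall payoff is $y_q(\chi)/M\le1$. The total payment
per step is at most $(\cost_\lambda(\chi)+k)/M$. This is at most $k/M$ for the
first plan, and at most
\[
\frac{B+k}{M}=\frac W2+\frac{3k+3}{2M}
\]
for every plan. For large $M$, these are the claimed bounds.

To prove stability, let a follower $p$ leave a plan $\chi$ at $v$, and let $\chi'$
be the new plan. The active threat is a $(\lambda,p,\lambda(v)+1)$-threat, so
$u_p(\chi')\le\lambda(v)$. Its residuals are such threats from all vertices of
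$\chi'$. By (R1), no vertex of $p$ on $\chi'$ has ever been raised to
$\lambda(v)+1$. Hence
\[
y_p(\chi')\le\lambda(v)\le y_p(\chi),
\]
and $p$ does not gain from finitely many deviations.

Suppose that $p$ deviates infinitely often, starting at $v$ on $\chi$, while the
others comply. By the inequality above, the values of the vertices at which he
deviates do not increase, so they are eventually constant. From then on the
active threat is kept, and his raw payoff is at most
$\lambda(v)/M\le y_p(\chi)/M$. After a deviation at time $n$, nothing is paid
until time $n^2$, so his average payment up to time $n^2$ is $O(1/n)$. His
incentive on this play is therefore $0$, and again he does not gain.\qed
\end{proof}

\begin{corollary}\label{cor:third}
For every game with $k$ followers and every $\varepsilon>0$, there is a subgame
perfect profile that pays at most $k/3+\varepsilon$ per step.
\end{corollary}

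\begin{proof}
Call a play $\chi$ \emph{rich} if $\sum_{p\in F}r_p(\chi)\ge2k/3$. Let $V^+$ be the
set of vertices from which a rich play starts. Rich plays stay in $V^+$. No edge
leads from $V\setminus V^+$ to $V^+$, and the game on $V\setminus V^+$ has welfare
at most $2k/3$. As soon as the token is outside $V^+$, use the profile that
Theorem~\ref{thm:upper} provides for this game from the current vertex.

Inside $V^+$, the plan is a rich play $\chi$, and a new one is chosen after every
deviation. Every follower $q$ is paid $1-r_q(\chi)$ per step, with the same pauses
as in the previous proof. This is at most $k/3$ in total, and compliance gives
him overall payoff $1$. If he deviates finitely often and the play stays in
$V^+$, he also gets $1$. If he deviates infinitely often and the play stays in
$V^+$, his incentive is $0$, so he gets at most $1$. If the play leaves $V^+$, he
gets at most $1$ by Theorem~\ref{thm:upper}.\qed
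\end{proof}

\subsection{The budget of incentive equilibria}

The profiles above need not be optimal for the leader. For optimal ones, we can
determine the worst-case budget exactly. The construction is that
of~\cite{GDPST}, with a smaller top-up that is paid in every step.

\begin{theorem}\label{thm:opt}
Let $k\ge2$. For every incentive equilibrium, there is a subgame perfect profile
with the same play and the same overall payoffs that pays at most $k-1$ per step.
In the game of Example~\ref{ex:chain}, incentive equilibria give the leader $1$,
while every subgame perfect profile with budget below $k-1$ gives her at most
$0$.
\end{theorem}

\begin{proof}
For a follower $p$, consider the zero-sum mean-payoff game in which $p$ maximises
$r_p$ and his opponents minimise it. Every vertex $v$ has a value $\val_p(v)$, and
both sides have positional strategies that are optimal from all
vertices~\cite{EM}.

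Let $\pi$ be the play of an incentive equilibrium. Since incentives are
non-negative, stability gives $\rho_p(\pi)\ge\val_p(v)$ for all $v\in V_p$ on
$\pi$. By Theorem~\ref{thm:upper}, the leader can secure $-\varepsilon$ for every
$\varepsilon>0$. Hence $\rho_0(\pi)\ge0$, and
$\sum_{p\in F}\iota_p(\pi)\le1\le k-1$.

The new profile follows $\pi$ and pays each follower $p$ the amount $\iota_p(\pi)$
per step. Once the play has left $\pi$, the \emph{target} is the follower who
deviated last, or a fixed follower if only the leader has deviated. While $p$ is
the target, all players use the optimal positional strategies of his zero-sum
game, and $p$ is paid nothing. Every other follower $q$ is paid $1-r_q(e)$ for each
edge $e$ taken. This is at most $k-1$ in total.

Leaving $\pi$ at $v$ gives a follower $p$ at most $\val_p(v)\le\rho_p(\pi)$. The
target already plays a best response. Any other follower gets $1$ by complying,
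because the prescribed play is ultimately periodic. By deviating he becomes the
target and gets at most $1$. So the profile is subgame perfect.

In Example~\ref{ex:chain}, the leader gets the maximal payoff $1$ from the profile
without payments that moves to $g$ and threatens $v_{k+1}$. Now take a subgame
perfect profile with budget below $k-1$, and let $h=v_0v_2$. If $\pi_h$ reached
$v_{k+1}$, each of the followers $2,\dots,k$ could get at least $1$ by moving to
$e$, so each would need an incentive of at least $1$. Hence $\pi_h$ reaches $e$,
and stability at $v_0$ gives $\rho_1(\pi_{v_0})\ge1$. If $\pi_{v_0}$ reaches $g$,
the leader thus pays follower $1$ at least $1$. Otherwise her raw payoff is $0$.
In both cases she gets at most $0$.\qed
\end{proof}

\section{Discussion}\label{sec:dis}

Subgame perfection does not reduce the leader's payoff, but it can require her to
back promises that grow linearly with the number of followers. In the worst case,
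she needs a budget of exactly $k-1$ to keep her optimal payoff. To obtain any
subgame perfect profile, she needs between $\lfloor k/6\rfloor$ and $k/3$, up to
an arbitrarily small error. In particular, a leader who can only pass on her own
reward, which is at most $1$ per step, may have no subgame perfect profile at
all. This already happens in $\G_{2,4}$, which has twelve followers.

Three questions remain open. The first is the exact constant between $1/6$ and
$1/3$. The second concerns size: $\G_{m,N}$ has $2^{O(m\log(mN))}$ vertices, and
we do not know whether games of size polynomial in $k$ can require a linear
budget. The third concerns memory. The pauses in the proofs of
Theorem~\ref{thm:upper} and Corollary~\ref{cor:third} need an unbounded counter,
and they use that incentives are evaluated by their own limit inferior, as
in~\cite{GDPST}. We do not know whether the same bounds hold for finite-memory
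profiles.

\begin{thebibliography}{99}

\bibitem{CoS}
Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J.,
Rosenschein, J.S.: The cost of stability in coalitional games.
In: SAGT (2009). arXiv:0907.4385

\bibitem{Brice}
Brice, L.: The weak negotiation function. arXiv:2611.34442 (2026)

\bibitem{BRB}
Brice, L., Raskin, J.-F., van den Bogaard, M.: Subgame-perfect equilibria in
mean-payoff games. In: CONCUR (2021). arXiv:2101.10685

\bibitem{BRB2}
Brice, L., Raskin, J.-F., van den Bogaard, M.: The complexity of SPEs in
mean-payoff games. In: ICALP (2022). arXiv:2202.08499

\bibitem{BDS}
Brihaye, T., De Pril, J., Schewe, S.: Multiplayer cost games with simple Nash
equilibria. In: LFCS. LNCS 7734, pp.\ 59--73 (2013)

\bibitem{BLPR}
Bruy\`ere, V., Le Roux, S., Pauly, A., Raskin, J.-F.: On the existence of weak
subgame perfect equilibria. In: FoSSaCS (2017). arXiv:1612.01402

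\bibitem{EM}
Ehrenfeucht, A., Mycielski, J.: Positional strategies for mean payoff games.
Int.\ J.\ Game Theory 8, 109--113 (1979)

\bibitem{FP}
Flesch, J., Predtetchinski, A.: A characterization of subgame-perfect equilibrium
plays in Borel games of perfect information. Math.\ Oper.\ Res.\ 42 (2017)

\bibitem{GDPST}
Gupta, A., Deepak, M.S.K., Padarthi, B.K., Schewe, S., Trivedi, A.: Incentive
Stackelberg mean-payoff games. arXiv:1511.00188 (2015)

\bibitem{GNPW}
Gutierrez, J., Najib, M., Perelli, G., Wooldridge, M.: Equilibrium design for
concurrent games. In: CONCUR (2019). arXiv:2106.10192

\bibitem{Martin}
Martin, D.A.: Borel determinacy. Ann.\ of Math.\ 102, 363--371 (1975)

\bibitem{MT}
Monderer, D., Tennenholtz, M.: $k$-Implementation.
J.\ Artif.\ Intell.\ Res.\ 21, 37--62 (2004)

\bibitem{MBEJ}
Mouallem, M., Breidenbach, L., Eyal, I., Juels, A.: Resilient alerting protocols
for blockchains. arXiv:2602.10892 (2026)

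\bibitem{NP}
Najib, M., Perelli, G.: Synthesis of reward machines for multi-agent equilibrium
design. arXiv:2408.10074 (2024)

\bibitem{Sch}
Schwartzbach, N.I.: Payment schemes from limited information with applications in
distributed computing. arXiv:2107.08748 (2021)

\bibitem{SV}
Solan, E., Vieille, N.: Deterministic multi-player Dynkin games.
J.\ Math.\ Econ.\ 39, 911--929 (2003)

\bibitem{Ummels}
Ummels, M.: Rational behaviour and strategy construction in infinite multiplayer
games. In: FSTTCS (2006)

\end{thebibliography}
\end{document}
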